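# A Short Proof of the Utility Guarantee for WaveCluster with Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

WaveCluster finds clusters by keeping the grids with the largest wavelet-transformed counts. Chen, Yu and Chirkova introduced the private variants PrivQT and PrivTHR, with a guarantee on which grids they keep and which they discard. We give a short, self-contained proof of this guarantee with its original constants. The signs of the noise locate the cutoff, the magnitudes control the ranking, and the two are independent. Both halves of the guarantee follow on a single event of the stated probability, whereas the original argument treats them one at a time. We also show that the analogous statement for a third variant, PrivTHR$_{EM}$, is false as printed, and we prove a corrected form.

## 1. Introduction

Clustering is often applied to records about people, and its output can reveal whether a particular person took part. For the grid-based method WaveCluster [11], Chen, Yu and Chirkova [2] addressed this risk by adding Laplace noise to the grid counts. Their main theoretical result says that the noise does limited damage: with high probability, all grids well above an explicit rank are output, and none well below a second explicit rank are. This is their Theorem 4, for PrivQT, together with its companion Theorem 5, for PrivTHR.

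The difficulty is that the same noise both reorders the grids and decides how many are kept. The only earlier proof we know is the one in [2]. It represents the transformed noise through Gamma distributions, discusses how many positive values the noise destroys, bounds each tail of a binomial count, and bounds the size of the noise. It omits the passage from these estimates to the output. It also multiplies probabilities without showing independence, and it reaches the stated probability only for each half of the guarantee separately.

In this paper we use three observations instead.

1. The noise is symmetric, so its signs are fair coins independent of its magnitudes. Its exact distribution is not needed.
2. The number of destroyed positive values occurs in both the cutoff and the claimed bounds. It cancels and needs no estimate.
3. A grid is output exactly when its noisy rank is below the cutoff. Counting ranks settles the deterministic step in two sentences and leaves one rank to spare. With that spare rank, a single estimate covers both tails.

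Theorems 1 and 2 below are Theorems 4 and 5 of [2] at full strength. Their proofs, in Sections 5.2.1 and 5.2.2, rely on no cited result. Theorem 6 of [2], on PrivTHR$_{EM}$, cannot be proved as printed. Section 5.2.3 gives a corrected statement and two counterexamples, and the main proof does not depend on it.

## 2. Related Work

The closest work is that of Chen et al. [2]. The algorithms and the statements are theirs. So are the observation that empty grids contribute a binomial count and the union bound over the Laplace variables, both of which we keep.

Guarantees of this shape come from private top-$k$ selection. Bhaskar et al. [1] proved them for frequent patterns, and Ge et al. [6] analyzed a Laplace top-$k$ mechanism for counting queries. Qiu and Yi [10] derived a two-sided guarantee for private DBSCAN from a uniformly accurate histogram. We use the standard idea of this literature, that bounded noise cannot close a large gap. Those works fix the rank or density parameter in advance, whereas here it is computed from the noisy counts.

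Another line of work selects a threshold with the Exponential mechanism of McSherry and Talwar [9]. Smith [12] applied it to quantiles, Cormode et al. [3] to spatial decompositions, and Kaplan et al. [8] to many quantiles at once. Section 5.2.3 uses the usual comparison of bad and good probability mass, with the ratios chosen in [2].

Our probabilistic tools are classical. Independence of sign and magnitude is the fact behind symmetrization. Lemma 1 also follows from the reflection principle [5, Chapter III] and the maximal form of Hoeffding's inequality [7]. We claim only their use in simplifying and completing this analysis.

## 3. Preliminaries

This section fixes the privacy model and the notation.

### 3.1 Differential Privacy

**Definition 1 ([4]).** A randomized algorithm $\mathcal A$ is *$\epsilon$-differentially private* if
$$\Pr[\mathcal A(D)\in O]\le e^{\epsilon}\Pr[\mathcal A(D')\in O]$$
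for every set $O$ of outputs and all databases $D,D'$ that differ by adding or removing one record.

A variable $X\sim \mathrm{Lap}(1/\epsilon)$ has density $\frac\epsilon2e^{-\epsilon|x|}$. It is symmetric, and $\Pr[|X|>x]=e^{-\epsilon x}$ for $x\ge0$.

### 3.2 WaveCluster

As in the utility analysis of [2], the data are two-dimensional and one level of the Haar transform is applied.

**Quantization and Wavelet Transform.** The records are counted in a matrix $M$, which is divided into $n$ disjoint $2\times2$ blocks, called *grids* below. The value of a grid is half the sum of its four counts. We number the grids so that their values satisfy
$$W_1\ge W_2\ge\dots\ge W_n\ge0 .$$
Let $L$ be the set of grids of positive value and $Z$ the set of grids of value zero. Thus $n=|L|+|Z|$.

**Significant Grid and Cluster Identification.** A parameter $p\in[0,1)$ determines the cutoff rank $k=(1-p)|L|$. The clusters are the connected components of the grids above the cutoff. We say that these grids are *output*.

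**Ranks.** Rounding is left unspecified in [2]. Fix any one of rounding down, rounding up, or rounding to nearest with halves rounded up, and denote it by $[x]$. We use only that it is monotone, fixes the integers, and satisfies $[x+1]=[x]+1$. We write $W_x$ for $W_{[x]}$, with $W_j=\infty$ for $j\le0$ and $W_j=0$ for $j>n$.

**Problem Statement.** For each private algorithm, we want two levels such that, with high probability, every grid above the first is output and no grid below the second is.

## 4. Approaches

We recall the three algorithms of [2]. Each adds independent $\mathrm{Lap}(1/\epsilon_1)$ noise to the entries of $M$. Here $\epsilon_1=\epsilon$ for PrivQT, and $\epsilon_1+\epsilon_2=\epsilon$ for the other two. The noisy values are
$$W'_i=W_i+N_i,$$
where $N_i$ is half the sum of the four Laplace variables in grid $i$. The $N_i$ are independent, symmetric and continuous, so we ignore ties.

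Let $L'$ be the set of grids with $W'_i>0$. Let $r_i$ be the rank of $W'_i$ among all $n$ noisy values, the largest having rank 1. Each algorithm chooses a threshold $d'$ and outputs the grids with $W'_i>d'$.

### 4.1 Private Quantization (PrivQT)

PrivQT sets $k'=(1-p)|L'|$ and takes $d'$ to be the $[k']$-th largest noisy value in $L'$. Nothing is output if $[k']\le0$. Since $L'$ occupies the top $|L'|$ ranks,
$$\text{grid } i \text{ is output}\iff r_i<[k'].\tag{1}$$

### 4.2 Refined Noisy Density Threshold (PrivTHR)

PrivTHR draws an independent $Y\sim\mathrm{Lap}(1/\epsilon_2)$ and first discards the lowest $R=\max\{0,(|Z|+Y)/2\}$ values of $L'$. Thus $k'=(1-p)(|L'|-R)$. Discarding from the bottom changes no remaining rank, so (1) still holds. As in [2], $R$ is left unrounded in the formula for $k'$. A remark in Section 5.2.2 covers integer $R$.

### 4.3 Noisy Threshold using Exponential Mechanism (PrivTHR$_{EM}$)

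Put $\operatorname{rank}(x)=|\{i:W_i\ge x\}|$. PrivTHR$_{EM}$ draws $d'$ from $(0,W_1]$, independently of the $N_i$, with density proportional to $\exp(-\frac{\epsilon_2}{2}|\operatorname{rank}(x)-k|)$.

## 5. Privacy and Utility Analysis

We comment briefly on privacy and then prove the utility guarantees.

### 5.1 Privacy Analysis

PrivQT and PrivTHR are $\epsilon$-differentially private by the standard argument given in [2]. One record changes one entry of $M$ by 1 and changes $|Z|$ by at most 1, so the Laplace mechanism [4] and composition apply.

For PrivTHR$_{EM}$ the standard argument needs a public range for $d'$. With the range $(0,W_1]$, privacy fails. Take $p=1/2$, $n$ even, and one record in each grid. Then $d'\le1/2$, so the output is empty with probability at most $2^{-n}$. After one record is added, $d'>3/4$ with probability at least $1/4$. The output is then empty with probability at least $\frac14(1-q)q^{n-1}$, where $q=\Pr[N_1\le1/4]\in(\frac12,1)$. The ratio of the two probabilities is unbounded in $n$.

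### 5.2 Utility Analysis

Fix $0<\omega<1$ and put
$$\gamma=\frac8{\epsilon_1}\ln\frac{4(|L|+|Z|)}{\omega},\qquad E=\Big\{\max_i|N_i|\le\frac\gamma4\Big\}.$$
Each of the $4n$ Laplace variables exceeds $\gamma/8$ in absolute value with probability $\omega/(4n)$. If none does, then $E$ occurs. Hence $\Pr[E]\ge1-\omega$.

As in [2], $\theta$ denotes the number of grids of $L$ whose noisy value is not positive. It is a random variable, and we assume nothing about its size.

#### 5.2.1 Utility Analysis for PrivQT

**Analysis of $k'-k$.** Let $S=\sum_{i\in Z}\operatorname{sign}N_i$. Exactly $(|Z|+S)/2$ grids of $Z$ become positive, so
$$k'=k+(1-p)\Big(\frac{|Z|+S}2-\theta\Big).\tag{2}$$

**Analysis of $S$.** For a half-open interval, both tails together satisfy the usual bound for one tail.

**Lemma 1.** *Let $S_z$ be a sum of $z$ independent fair signs. For integers $z,s\ge1$,*
$$\Pr\big[S_z\notin(-s,s]\big]\le e^{-s^2/(2z)}.$$

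*Proof.* By symmetry the left side equals $f_z(s)=\Pr[S_z\ge s]+\Pr[S_z>s]$. We have $f_z(0)=1$, and for $s\ge1$,
$$f_0(s)=0,\qquad f_{z+1}(s)=\tfrac12\big(f_z(s-1)+f_z(s+1)\big).$$
Induction on $z$ gives $f_z(s)\le e^{-\lambda s}(\cosh\lambda)^z$ for all $\lambda\ge0$ and all integers $s\ge0$. Now use $\cosh\lambda\le e^{\lambda^2/2}$ and take $\lambda=s/z$. ∎

**Theorem 1** (Theorem 4 of [2]). *Let*
$$\eta_1=\frac{|Z|}2-\sqrt{\frac{|Z|\ln(1/\omega)}2},\qquad \eta_2=\frac{|Z|}2+\sqrt{\frac{|Z|\ln(1/\omega)}2},$$
$$k'_{\min}=k+(1-p)(\eta_1-\theta),\qquad k'_{\max}=k+(1-p)(\eta_2-\theta).$$
*With probability at least $(1-\omega)^2$, PrivQT satisfies both of the following:*

*(i) every grid with $W_i>W_{k'_{\min}}+\gamma$ is output;*

*(ii) no grid with $W_i<W_{k'_{\max}}-\gamma$ is output.*

*Proof.* Put $t=\sqrt{2|Z|\ln(1/\omega)}$ and $F=\{-t\le S\le t+1\}$. If $Z$ is empty, $F$ is certain. Otherwise Lemma 1 with $s=\lceil t\rceil$ gives $\Pr[F]\ge1-\omega$.

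The event $F$ depends only on the signs of the $N_i$, and $E$ only on their magnitudes. Since the $N_i$ are independent and symmetric, these events are independent. Hence $\Pr[E\cap F]\ge(1-\omega)^2$.

Suppose that both occur. By (2) and $F$,
$$k'_{\min}\le k'\le k'_{\max}+1.\tag{3}$$
So $a=[k'_{\min}]$ and $b=[k'_{\max}]$ satisfy $a\le[k']\le b+1$. By $E$, two grids whose values differ by more than $\gamma/2$ keep their order under the noise.

- If $W_i>W_a+\gamma$, then grid $i$ stays above grids $a,\dots,n$, so $r_i<a\le[k']$.
- If $W_i<W_b-\gamma$, then grid $i$ stays below grids $1,\dots,b$, so $r_i\ge b+1\ge[k']$.

By (1), these are (i) and (ii). ∎

**Discussion.** The proof gives the margin $\gamma/2$ in place of $\gamma$, and it covers the grids of $Z$ as well as those of $L$. Some slack in (3) is necessary: for $|Z|=1$ and $\omega>e^{-1/2}$, the cutoff $k'$ never lies in $[k'_{\min},k'_{\max}]$.

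If the grid at the threshold is also output, replace $F$ by its mirror image $F^-=\{-t-1\le S\le t\}$. This gives $a-1\le[k']\le b$, and the same two rank counts finish the proof.

#### 5.2.2 Utility Analysis for PrivTHR

**Theorem 2** (Theorem 5 of [2]). *With $\eta_1,\eta_2$ as in Theorem 1, let $\beta=\frac2{\epsilon_2}\ln\frac1\omega$ and*
$$k'_{\min}=k+(1-p)\Big(\eta_1-\theta-\frac{|Z|}2-\beta\Big),\qquad k'_{\max}=k+(1-p)\Big(\eta_2-\theta-\frac{|Z|}2+\beta\Big).$$
*With probability at least $(1-\omega)^3$, PrivTHR satisfies both (i) and (ii).*

*Proof.* The event $G=\{|Y|\le\beta\}$ has probability $1-\omega^2\ge1-\omega$ and is independent of $E\cap F$. On $G$ we have $\big|R-|Z|/2\big|\le\beta$. The cutoff $k'$ is the right side of (2) minus $(1-p)R$, so (3) holds on $F\cap G$. As before, (1), (3) and $E$ give (i) and (ii). ∎

**Discussion.** The theorem also holds if $R$ is rounded down to an integer. On $G$, the difference $R-|Z|/2$ is then a multiple of $1/2$ in $[-\beta-1,\beta]$. Condition on $Y$, and use $F$ when this difference is nonnegative and $F^-$ when it is at most $-1/2$. In either case (3) follows.

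#### 5.2.3 Utility Analysis for PrivTHR$_{EM}$

Here we take $k$ to be an integer with $1\le k\le|L|$ and $W_1>W_k$, so that the following quantities from [2] are defined. With $\lambda=\epsilon_2/2$, let
$$\eta_1=|L|-k-1+\frac1\lambda\ln\frac{W_1-W_k}{W_k\,\omega},\qquad \eta_2=k-2+\frac1\lambda\ln\frac{W_k}{(W_1-W_k)\,\omega}.$$
Theorem 6 of [2] asserts (i) and (ii), with probability at least $(1-\omega)^2$, for $k'_{\min}=k-\eta_1$ and $k'_{\max}=k+\eta_2$. We round these ranks outward, to $a=\lfloor k-\eta_1\rfloor$ and $b=\lceil k+\eta_2\rceil$.

**Theorem 3.** *Suppose that $a\le k\le b$. With probability at least $(1-\omega)^2$, PrivTHR$_{EM}$ outputs every grid with $W_i>W_a+\gamma$ and no grid with $W_i<W_b-e^{\lambda}\gamma/4$.*

The second margin is at most $\gamma$ when $\epsilon_2\le4\ln2$. This covers every budget used in the experiments of [2].

*Proof.* Let $\mu$ be the measure on $(0,W_1]$ with density $e^{-\lambda|\operatorname{rank}(x)-k|}$. Put
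$$c=(1-e^{-\lambda})W_{b+1}+e^{-\lambda}W_b .$$
Points above $W_j$ have rank at most $j-1$, and points at or below $W_j$ have rank at least $j$. All ranks lie between 1 and $|L|$. Therefore
$$\mu\{x>W_a\}\le(W_1-W_k)e^{-\lambda(\eta_1+1)}=\omega W_ke^{-\lambda(|L|-k)}\le\omega\,\mu\{x\le W_k\},$$
and
$$\begin{aligned}\mu\{x\le c\}&\le W_{b+1}e^{-\lambda(\eta_2+1)}+(c-W_{b+1})e^{-\lambda\eta_2}=W_be^{-\lambda(\eta_2+1)}\\&\le W_ke^{-\lambda(\eta_2+1)}=\omega(W_1-W_k)e^{-\lambda(k-1)}\le\omega\,\mu\{x>W_k\}.\end{aligned}$$
Adding these shows that $c<d'\le W_a$ with probability at least $1-\omega$. This event is independent of $E$. Suppose that both occur.

If $W_i>W_a+\gamma$, then $W'_i>d'$. If $W_i<W_b-e^\lambda\gamma/4$, then also $W_i\le W_{b+1}$, so $W'_i\le W_i+\gamma/4<c<d'$. ∎

**Analysis of the two changes.** The printed statement fails in two ways. In both examples $\epsilon_1$ is fixed, $p=1/2$, $|L|=4$ and $k=2$. The rank in the failing claim is an integer, so rounding is not the cause.

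*The hypothesis $a\le k\le b$ cannot be dropped.* Take $\omega=1/2$, $\epsilon_2=2\ln2$ and
$$W=(17m,\,16m,\,u,\,1,\,0,0,0,0,0),$$
where $u>1+\gamma$ is a fixed integer and $m$ is a large integer. Then $\eta_1=-2$ and $k'_{\min}=4$. So (i) requires grid 3 to be output with probability at least $1/4$. However, the density of $d'$ varies by at most a factor of 4 on $(0,17m]$. Hence $\Pr[d'<u+N_3]\to0$ as $m\to\infty$.

*The margin $\gamma$ fails for large $\epsilon_2$.* Let $1/\omega$ be an integer, put $u=\lfloor\gamma\rfloor+2$, and take
$$W=\big((1+1/\omega)u,\;u,\;1,\;1\big).$$
Then $\eta_1>0$, $\eta_2=0$ and $W_3<W_2-\gamma$. So (ii) requires grid 3 to be output with probability less than $2\omega$. As $\epsilon_2\to\infty$, the law of $d'$ tends to the uniform law on $(1,u]$. Grid 3 is output whenever $d'\le2$ and $N_3>1$, an event whose limiting probability is at least $\Pr[N_3>1]/(\gamma+1)$. This exceeds $2\omega$ for small $\omega$, because $\gamma=O(\ln(1/\omega))$.

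## 6. Conclusion

The utility guarantees for PrivQT and PrivTHR follow from one event about the signs of the noise, one about its magnitudes, and a count of ranks. PrivTHR needs one further independent event. For PrivTHR$_{EM}$ we proved a corrected guarantee and showed why correction is needed. The proofs use the fact that Haar blocks are disjoint. For wavelets with overlapping filters the noise terms are dependent, and a separate argument would be required.
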